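\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\sign}{sign}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\bs{A}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\va}{\bs{a}}
\newcommand{\vg}{\bs{g}}
\newcommand{\vh}{\bs{h}}
\newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\vxi}{\bs{\xi}}
\newcommand{\tran}{^{\mathsf{T}}}

\begin{document}

\title{An Elementary Proof of the Measurement Bound for\\ One-bit Compressed Sensing with Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
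\maketitle

\begin{abstract}
This paper gives a short proof of the recovery guarantee of Kafle, Joseph, and Varshney for one-bit compressed sensing with a neural generator. The proof needs no covering numbers, Gaussian mean width, chaining, or concentration theorem for suprema. It applies a Chernoff bound in a fixed direction twice: once averaged over the latent ball, and once summed over the vertices of a cube. The ambient dimension cancels because the first layer of the network has few inputs. We obtain the original measurement bound and error terms with explicit constants. The printed statement requires two corrections, concerning the scale of the measurement matrix and reconstructions at distance greater than two from the unit-norm signal. We show by counterexamples that both are unavoidable.
\end{abstract}

\section{Introduction}
One-bit compressed sensing (CS) seeks the direction of a signal from the signs of its linear measurements~\cite{BB}. Recovery from few measurements requires prior information, and a trained generative network can supply it~\cite{Bora}. Kafle, Joseph, and Varshney~\cite{KJV}, extending~\cite{JKV}, study the estimator that minimizes a quadratic loss over the range of such a network. Their main theorem bounds the squared error by the sum of the representation error, the optimization error, and a statistical error $\epsilon$. The number of measurements is proportional to the latent dimension and to $\epsilon^{-2}$, with no factor $\log(1/\epsilon)$. Here we prove this guarantee from first principles.

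\subsection{Related Literature}
The proof in~\cite{KJV} combines the uniform concentration inequality of Plan and Vershynin~\cite{PV} with a covering of the generator's range, following Bora et al.~\cite{Bora}. We know of no other proof of the theorem.

The closest further work is by Liu and Liu~\cite{LL}. They use chaining to analyze the same estimator, up to scaling, as a generative version of the projection estimator in~\cite{PVY}. Jiao et al.~\cite{Jiao} treat least squares through nets and local mean width. Other guarantees concern sign-consistent reconstruction~\cite{LGTS}, the generalized Lasso~\cite{LS}, and posterior sampling~\cite{MWL}.

Our argument borrows a device from online learning. Blum and Kalai~\cite{BK} shrink a convex set toward an optimal point and compare volumes. A principle of this kind, which turns pointwise tail bounds into uniform ones on a convex set, appears in Bubeck, Eldan, and Lee~\cite[Lemma 8]{BEL}. In generative CS, Daskalakis, Rohatgi, and Zampetakis~\cite{DRZ} use a related comparison with a uniformly random point. The opening step, completing the square, is the same as in~\cite{KJV,LL}, and our tail bound is a standard exponential-moment calculation.

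\subsection{Our Contributions}
\begin{itemize}
\item \emph{Elementary proof:} Appendices~\ref{app:tools} and~\ref{app:main} prove the measurement bound (Theorem~\ref{thm:main}) without quoting any result from the literature. The key observation is that the network maps a small latent ball into a cube whose side carries a factor $1/N$, where $N$ is the width. This factor pays for a union bound over all vertices of the cube.
\item \emph{Precise statement:} We show that the printed theorem is false if read literally, and that our correction has the optimal order (Section~\ref{sec:limits}). The corrected theorem allows an arbitrary range. It gives exactly the original inequality in the setting that the original proof requires.
\item \emph{Noisy measurements:} The same argument covers random sign flips (Corollary~\ref{cor:noise}).
\end{itemize}

\subsubsection*{Notation}
Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean norm and $\B=\{\z\in\R^s:\|\z\|\le r\}$ for the latent ball, where $r>0$. Logarithms are natural.

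\section{System Model and the Estimator}
A fixed signal $\x^*\in\R^n$ with $\|\x^*\|=1$ is observed through
\begin{equation}\label{eq:model}
\y=\sign(\A\x^*)\in\{\pm1\}^m,
\end{equation}
where $\A\in\R^{m\times n}$ has rows $\va_1\tran,\dots,\va_m\tran$. The generator $G:\R^s\to\R^n$ is a fixed composition of $d$ layers $\vu\mapsto\phi_i(\bs{W}^{(i)}\vu+\bs{b}^{(i)})$. The activation $\phi_i$ acts entrywise, $\bs{W}^{(i)}\in\R^{N_i\times N_{i-1}}$, $N_0=s$, and $N_d=n$. The loss of~\cite{KJV} is
\begin{equation}\label{eq:loss}
l(\x)=\|\x\|^2-\frac{\sqrt{2\pi}}{m}\,\y\tran\A\x .
\end{equation}
Given a search set $\Z\subseteq\B$ and $\delta\ge0$, we call $\tilde\z\in\B$ a \emph{$\delta$-minimizer} if $l(G(\tilde\z))\le\min_{\z\in\Z}l(G(\z))+\delta$. The reconstruction error and the representation error are
\[
\Delta=\|G(\tilde\z)-\x^*\|,\qquad \Delta_0=\min_{\z\in\Z}\|G(\z)-\x^*\|.
\]

\section{Theoretical Analysis: Measurement Bound}
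We work under three assumptions.
\begin{itemize}[leftmargin=0cm]
\item[] \emph{Assumption 1:} We have $N_0,\dots,N_d\le N$, each weight is at most $w_{\max}$ in absolute value, and each $\phi_i$ is $L$-Lipschitz. These upper bounds are chosen so that $LNw_{\max}\ge1$.
\item[] \emph{Assumption 2:} The search set $\Z$ is a fixed nonempty compact subset of $\B$.
\item[] \emph{Assumption 3:} The entries of $\A$ are independent $\mathcal{N}(0,1)$ variables.
\end{itemize}

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold, let $\y$ follow~\eqref{eq:model}, and put $C=784\pi$. If $\epsilon>0$ and
\begin{equation}\label{eq:m}
m\ge C\epsilon^{-2}s\left(r^2+d\log(LNw_{\max})\right),
\end{equation}
then, with probability at least $1-2\exp(-\epsilon^2m/C)$, every $\delta$-minimizer $\tilde\z$ satisfies
\begin{equation}\label{eq:general}
\Delta^2\le\Delta_0^2+\delta+\epsilon\max\{1,\Delta/2\}.
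\end{equation}
In particular, on this event,
\begin{equation}\label{eq:original}
\|G(\tilde\z)-\x^*\|^2\le\min_{\z\in\Z}\|G(\z)-\x^*\|^2+\delta+\epsilon
\end{equation}
whenever either (i) $\|G(\tilde\z)\|\le1$, or (ii) the right side of~\eqref{eq:original} is at most $4$.
\end{theorem}
\begin{proof}
The proof occupies Appendix~\ref{app:main}.
\end{proof}

The convention $LNw_{\max}\ge1$ is implicit in~\cite{KJV}, where the square root of $\log(LNw_{\max})$ is taken. Proposition~\ref{prop:small} below removes it. Assumption~2 includes the choice $\Z=\B$ in the statement of~\cite[Theorem 1]{KJV}, and also permits the constraint $\|G(\z)\|\le1$ that appears in its proof. No assumption on the latent distribution used in training is needed.

\subsection{Discussion}
The printed theorem in~\cite{KJV} asserts~\eqref{eq:original} under~\eqref{eq:m}, with probability at least $1-4\exp(-c\epsilon^2m)$ and unspecified universal constants $C,c$. Theorem~\ref{thm:main} makes two corrections.

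First, the entries of $\A$ have variance $1/m$ in~\cite{KJV}, whereas the coefficient in~\eqref{eq:loss} and the calculations there correspond to variance one. Equivalently, one may keep variance $1/m$ and change that coefficient to $\sqrt{2\pi/m}$.

Second, the printed theorem has neither condition (i) nor (ii). Its proof applies~\cite[Proposition 4.2]{PV} to the range of $G$, and that proposition concerns subsets of the unit ball. Case (i) covers this setting for all $\epsilon$ and $\delta$. Case (ii) places no restriction on the range. Since the zero estimate has squared error one, it covers every situation in which~\eqref{eq:original} improves on ignoring the data. Outside these cases~\eqref{eq:original} can fail, while~\eqref{eq:general} remains valid.

For completeness, we also treat a negative logarithm in~\eqref{eq:m}. This case lies outside the proof in~\cite{KJV} and plays no role in the proof of Theorem~\ref{thm:main}.

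\begin{prop}\label{prop:small}
If $0<LNw_{\max}<1$, Theorem~\ref{thm:main} remains true with $2C$ in place of $C$ in~\eqref{eq:m}, and with probability at least $1-4\exp(-\epsilon^2m/C)$.
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:small}.
\end{proof}

\subsection{Extension to Noisy Measurements}
Now let $y_i=\eta_i\sign(\va_i\tran\x^*)$. The signs $\eta_i$ are independent of one another and of $\A$, with $\Prob\{\eta_i=1\}=\alpha\in(1/2,1]$. We recover Corollaries 1 and 2 of~\cite{KJV}, subject to the same corrections.

\begin{cor}\label{cor:noise}
Under Assumptions 1--3 and~\eqref{eq:m}, the following hold with probability at least $1-2\exp(-\epsilon^2m/C)$.
\begin{enumerate}[label=(\alph*)]
\item If $\tilde\z$ is a $\delta$-minimizer, and $G(\tilde\z)$ and $G(\Z)$ lie in the unit ball, then
\[
\Delta^2\le\Delta_0^2+\frac{\delta+\epsilon+2(1-\alpha)}{2\alpha-1}.
\]
\item If $\tilde\z$ is a $\delta$-minimizer for the loss $\bar l(\x)=\|\x\|^2-\frac{\sqrt{2\pi}}{m(2\alpha-1)}\y\tran\A\x$, then
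\[
\Delta^2\le\Delta_0^2+\delta+\frac{\epsilon}{2\alpha-1}\max\{1,\Delta/2\}.
\]
\end{enumerate}
\end{cor}
\begin{proof}
The proof is in Appendix~\ref{app:noise}.
\end{proof}

\subsection{Comparison With the Proofs in \cite{KJV} and \cite{LL}}
The proof in~\cite{KJV} imports five lemmas: an expectation identity, a uniform concentration inequality, a bound on the mean width of a finite set, a covering bound, and a Lipschitz bound. The concentration inequality itself rests on symmetrization and Gaussian concentration of measure. We prove versions of the first and last lemmas directly. The other three give way to a scalar Chernoff bound and the fact that scaling by $\theta$ multiplies volume in $\R^s$ by $\theta^s$.

Our argument also avoids a gap. The width estimate in~\cite{KJV} uses $\E\|\vg\|\le\sqrt s$ for a standard Gaussian vector $\vg$ that belongs to $\R^n$. With the correct bound $\sqrt n$, the term $sr^2$ in~\eqref{eq:m} becomes $nr^2$. A finer net trades this loss for a term $s\log(n/s)$, as in~\cite{Jiao}. The factor $1/N$ in Lemma~\ref{lem:lip} removes the loss altogether.

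The chaining analysis in~\cite{LL} allows more general nonlinearities and gives a faster rate when the signal lies in the range. However, \cite[Corollary 1]{LL} multiplies the representation error by an unspecified constant, assumes a lower bound on the Lipschitz constant in terms of $n$, and has failure terms that decay only polynomially. It therefore does not yield Theorem~\ref{thm:main}.

\section{Limitations of the Printed Statement}\label{sec:limits}
\subsection{Scale of the Measurement Matrix}
Take $G(z)=z$, $x^*=1$, $\Z=\B$, and $s=n=d=N=L=w_{\max}=r=1$. The exact minimizer of~\eqref{eq:loss} is $\min\{1,\sqrt{\pi/2}\,m^{-1}\sum_i|a_i|\}$. If $a_i\sim\mathcal{N}(0,1/m)$, its mean is at most $m^{-1/2}$. Hence $\Delta\to1$ in probability, although $\Delta_0=\delta=0$. For $\epsilon=1/2$, inequality~\eqref{eq:original} fails with probability tending to one.

\subsection{Ranges Far From the Signal}
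Correcting the variance does not suffice.

\begin{prop}\label{prop:counter}
Let $R\ge2$ and $0<\kappa<1$. There are a ReLU network with $s=r=L=1$, $d=n=N=2$, $w_{\max}=R$, and a unit vector $\x^*$ with the following property. Under Assumption~3, with $\Z=\B$ and any $m$, every exact minimizer satisfies
\[
\Delta^2\ge\Delta_0^2+\kappa R,\qquad R-1\le\Delta\le\sqrt2R,
\]
with probability at least $p=\frac12\Prob\{g>2\kappa\sqrt m\}$, where $g\sim\mathcal{N}(0,1)$.
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:counter}.
\end{proof}

Fix any $C,c,\epsilon>0$. Let $R\to\infty$, take $\kappa=2\epsilon/R$, and let $m=\Theta(\log R)$ be the least integer allowed by~\eqref{eq:m}. Then~\eqref{eq:original} fails with probability at least $p\to1/4$, whereas $4e^{-c\epsilon^2m}\to0$. Thus no choice of constants makes~\eqref{eq:original} hold unconditionally.

Alternatively, fix $\kappa$ with $2\kappa^2<c\epsilon^2$. For large $m$ we have $p=e^{-(2\kappa^2+o(1))m}>4e^{-c\epsilon^2m}$, and the excess error is at least $\kappa\Delta/\sqrt2$. Since $R$ is arbitrary, the factor $\max\{1,\Delta/2\}$ in~\eqref{eq:general} cannot be replaced by any function that is $o(\Delta)$ as $\Delta\to\infty$.

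\section{Conclusion}
The measurement bound of~\cite{KJV}, once correctly stated, follows from a scalar tail bound and a comparison of volumes. In the main proof, Gaussianity serves only to compute the mean of $y_i\va_i$ and to bound its exponential moments. The argument therefore applies, with adjusted constants, to any measurement model having these two properties.

\appendices

\section{Toolbox}\label{app:tools}
The component of $\va_i$ orthogonal to $\x^*$ is centered and independent of $y_i$. Hence $\E[y_i\va_i]=\E|\va_i\tran\x^*|\,\x^*=\sqrt{2/\pi}\,\x^*$, and
\begin{equation}\label{eq:xi}
\vxi:=\frac{\sqrt{2\pi}}{m}\sum_{i=1}^m\big(y_i\va_i-\E[y_i\va_i]\big)=\frac{\sqrt{2\pi}}{m}\A\tran\y-2\x^*.
\end{equation}

\begin{lemma}\label{lem:tail}
For each fixed $\vu\in\R^n$ and $\tau>0$, we have $\Prob\{\vxi\tran\vu>\tau\|\vu\|\}\le e^{-m\tau^2/(8\pi)}$.
\end{lemma}
\begin{proof}
Let $X=y_i\va_i\tran\vu$. Since $\cosh$ is even and $y_i=\pm1$, we have $\E\cosh X=\E\cosh(\va_i\tran\vu)=e^{\|\vu\|^2/2}$. The Jensen and AM--GM inequalities give
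\[
\E e^{X-\E X}\le\E e^{X}\,\E e^{-X}\le(\E\cosh X)^2=e^{\|\vu\|^2}.
\]
By independence of the rows, $\E e^{\lambda\vxi\tran\vu}\le e^{2\pi\lambda^2/m}$ for unit $\vu$. Apply Markov's inequality with $\lambda=m\tau/(4\pi)$. The case $\vu=\bs0$ is trivial.
\end{proof}

The next lemma is the layer-by-layer estimate of~\cite[Lemma 8.5]{Bora}, taken in the maximum norm and with the first layer counted separately.

\begin{lemma}\label{lem:lip}
With $\Lambda=(LNw_{\max})^d$, we have $\|G(\z)-G(\z')\|_\infty\le\dfrac{\Lambda\sqrt s}{N}\|\z-\z'\|$.
\end{lemma}
\begin{proof}
Each output of the first layer changes by at most $Lw_{\max}\|\z-\z'\|_1\le Lw_{\max}\sqrt s\,\|\z-\z'\|$. Each of the other $d-1$ layers multiplies distances in the maximum norm by at most $LNw_{\max}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $\bar\x\in G(\Z)$ with $\|\bar\x-\x^*\|=\Delta_0$. By~\eqref{eq:xi}, $l(\x)=\|\x-\x^*\|^2-1-\vxi\tran\x$. Every $\delta$-minimizer therefore satisfies
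\begin{equation}\label{eq:basic}
\Delta^2\le\Delta_0^2+\delta+\vxi\tran(G(\tilde\z)-\bar\x).
\end{equation}
We bound the last term in three steps:
\begin{enumerate}[label={[\Alph*]},leftmargin=1cm]
\item It is small at most points of $\B$.
\item It changes little when the output moves within a small cube.
\item Every output is within such a move of an output covered by Step A.
\end{enumerate}
Set
\[
t=\frac{\epsilon}{7},\qquad k=\frac{\epsilon^2m}{C}=\frac{mt^2}{16\pi},\qquad \theta=\frac{e^{-r^2}}{\Lambda}\in(0,1).
\]
Condition~\eqref{eq:m} says exactly that $\theta^s\ge e^{-k}$. Since $\Lambda\ge1$, it also gives $sr^2\le k$.

\subsection{Most Latent Points Are Good}
Call $\z\in\B$ \emph{good} if $\vxi\tran(G(\z)-\bar\x)\le t\|G(\z)-\bar\x\|$, and \emph{bad} otherwise. By Lemma~\ref{lem:tail}, each fixed $\z$ is bad with probability at most $e^{-2k}$. By Fubini's theorem, the fraction $V$ of the volume of $\B$ occupied by bad points has mean at most $e^{-2k}$. Markov's inequality shows that, except with probability $e^{-k}$,
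\begin{equation}\label{eq:volume}
V<e^{-k}\le\theta^s.
\end{equation}

\subsection{Bound on a Small Cube}
Let $\Q=\{\vh\in\R^n:\|\vh\|_\infty\le2re^{-r^2}\sqrt s/N\}$. Its vertices have norm $\rho=2re^{-r^2}\sqrt{sn}/N$. Since $s,n\le N$ and $2r\le1+r^2\le e^{r^2}$,
\[
\rho\le1\qquad\text{and}\qquad n\rho^2\le4sr^2\le4k.
\]
A linear function on $\Q$ attains its maximum at one of the $2^n$ vertices. Lemma~\ref{lem:tail} with $\tau=2t/\rho$ thus gives
\begin{equation}\label{eq:cube}
\vxi\tran\vh\le2t\quad\text{for all }\vh\in\Q,
\end{equation}
except with probability $2^ne^{-8k/\rho^2}\le e^{-4k/\rho^2}\le e^{-k}$.

\subsection{Shrinking the Ball and the Desired Bound}
Assume~\eqref{eq:volume} and~\eqref{eq:cube}, which hold together with probability at least $1-2e^{-k}$. Take any $\tilde\z\in\B$. The ball $(1-\theta)\tilde\z+\theta\B$ lies in $\B$ by convexity and occupies a fraction $\theta^s$ of its volume. By~\eqref{eq:volume}, it contains a good point $\z$.

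Since $\|\tilde\z-\z\|\le2r\theta$, Lemma~\ref{lem:lip} places $\vh=G(\tilde\z)-G(\z)$ in $\Q$. In particular, $\|\vh\|\le1$, and so $\|G(\z)-\bar\x\|\le1+\Delta+\Delta_0$. Consequently,
\[
\vxi\tran(G(\tilde\z)-\bar\x)=\vxi\tran(G(\z)-\bar\x)+\vxi\tran\vh\le t(1+\Delta+\Delta_0)+2t.
\]
If $\Delta<\Delta_0$, the theorem's inequalities are trivial. Otherwise,
\begin{equation}\label{eq:uniform}
\vxi\tran(G(\tilde\z)-\bar\x)\le t(2\Delta+3)\le\epsilon\max\{1,\Delta/2\},
\end{equation}
and~\eqref{eq:basic} gives~\eqref{eq:general}.

To deduce~\eqref{eq:original}, it suffices to show $\Delta\le2$. In case (i), this is the triangle inequality. In case (ii), if $\Delta>2$, then~\eqref{eq:general} gives $\Delta^2\le(\Delta_0^2+\delta+\epsilon)\Delta/2\le2\Delta$, a contradiction. \hfill$\square$

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}
Keep $\bar\x$, $t$, and $k$ from Appendix~\ref{app:main}. If $\log\Lambda\ge-r^2/2$, the hypothesis gives $m\ge C\epsilon^{-2}sr^2$. Theorem~\ref{thm:main} then applies with $w_{\max}$ increased to $1/(LN)$.

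Otherwise $r\Lambda\le re^{-r^2/2}\le1$, and Lemma~\ref{lem:lip} gives $\|G(\z)-\bar\x\|\le2$ on $\B$. We may assume $k\ge1$, since $4e^{-k}>1$ for $k<1$. For this case only, we quote two textbook facts.
\begin{itemize}
\item \emph{Sudakov--Fernique inequality}~\cite[Theorem 7.2.11]{V}: If centered Gaussian processes satisfy $\E(X_{\z}-X_{\z'})^2\le\E(Y_{\z}-Y_{\z'})^2$ for all $\z,\z'$, then $\E\sup X_{\z}\le\E\sup Y_{\z}$.
\item \emph{Gaussian concentration}~\cite[Theorem 5.6]{BLM}: If $F$ is $K$-Lipschitz and $\vg$ is standard Gaussian, then $\Prob\{F(\vg)>\E F(\vg)+K\sqrt{2k}\}\le e^{-k}$.
\end{itemize}
Let $\bs P$ project onto the orthogonal complement of $\x^*$, and put $F(\vu)=\sup_{\z\in\B}\vu\tran\bs P(G(\z)-\bar\x)$. This function is $2$-Lipschitz. Every weight matrix has Frobenius norm at most $Nw_{\max}$, so
\[
\|G(\z)-G(\z')\|\le\frac{\Lambda}{Nw_{\max}}\|\bs W^{(1)}(\z-\z')\|.
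\]
For standard Gaussian $\vg\in\R^n$ and $\vg'\in\R^{N_1}$, the first fact yields
\[
\E F(\vg)\le\frac{r\Lambda}{Nw_{\max}}\E\|(\bs W^{(1)})\tran\vg'\|\le r\Lambda\le1.
\]
By the second, $F(\vg)\le1+2\sqrt{2k}\le4\sqrt k$ except with probability $e^{-k}$.

Since $\y$ is independent of $\A\bs P$, the vector $\bs P\vxi$ has the law of $\sqrt{2\pi/m}\,\bs P\vg$. Thus $F(\vxi)\le4\sqrt{2\pi k/m}=\sqrt2\,t$ except with probability $e^{-k}$. Lemma~\ref{lem:tail} gives $|\vxi\tran\x^*|\le t$ except with probability $2e^{-2k}$. When both bounds hold,
\[
\sup_{\z\in\B}\vxi\tran(G(\z)-\bar\x)\le F(\vxi)+2|\vxi\tran\x^*|\le(2+\sqrt2)t\le\epsilon .
\]
Now~\eqref{eq:basic} gives~\eqref{eq:original}, and hence~\eqref{eq:general}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:noise}}\label{app:noise}
Put $\mu=2\alpha-1$. Now $\E[y_i\va_i]=\mu\sqrt{2/\pi}\,\x^*$, so the centered sum in~\eqref{eq:xi} equals $\vxi=\frac{\sqrt{2\pi}}{m}\A\tran\y-2\mu\x^*$. The pairs $(\va_i,y_i)$ are still independent and $y_i=\pm1$, so Lemma~\ref{lem:tail} is unchanged. Hence, with the stated probability, \eqref{eq:uniform} holds for every $\tilde\z\in\B$ with $\Delta\ge\Delta_0$. The case $\Delta<\Delta_0$ is again trivial. The losses are
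\begin{align*}
l(\x)&=\mu\|\x-\x^*\|^2+(1-\mu)\|\x\|^2-\mu-\vxi\tran\x,\\
\bar l(\x)&=\|\x-\x^*\|^2-1-\vxi\tran\x/\mu .
\end{align*}
Compare their values at $G(\tilde\z)$ and $\bar\x$. In (a), we have $\Delta\le2$ and $\|\bar\x\|\le1$, so the first identity gives $\mu\Delta^2\le\mu\Delta_0^2+(1-\mu)+\delta+\epsilon$. The second identity gives (b). \hfill$\square$

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
For $|z|\le1$, let $G(z)=(R-R\max\{z,0\},\,R-R\max\{-z,0\})$. Both entries are nonnegative, so a final ReLU leaves them unchanged. The range consists of the top and right sides of the square $[0,R]^2$.

Choose the unit vector $\x^*$ with positive entries and $x_1^*-x_2^*=\kappa$. Then $\Delta_0=R-x_1^*$, and $R-1\le\Delta\le\sqrt2R$ throughout the range. On the top side,
\[
\Delta^2-\Delta_0^2\ge(R-x_2^*)^2-(R-x_1^*)^2=\kappa(2R-x_1^*-x_2^*)\ge\kappa R.
\]

Minimizing~\eqref{eq:loss} selects a point of the range nearest to $\vv=\sqrt{\pi/2}\,\A\tran\y/m$. If $v_2>v_1$, every nearest point lies on the top side. Indeed, swapping the entries of a point with $x_1>x_2$ keeps it in the range and brings it strictly closer to $\vv$.

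Write $\vv=\beta\x^*+\gamma(-x_2^*,x_1^*)$. Here $\beta=\sqrt{\pi/2}\,\|\A\x^*\|_1/m$ is nonnegative with mean one, so $\Prob\{\beta\le2\}\ge1/2$. Conditionally on $\A\x^*$, we have $\gamma\sim\mathcal{N}(0,\pi/(2m))$. Finally,
\[
v_2-v_1=\gamma(x_1^*+x_2^*)-\kappa\beta
\]
is positive when $\beta\le2$ and $\gamma>2\kappa$, because $x_1^*+x_2^*\ge1$. This event has probability at least $\frac12\Prob\{g>\kappa\sqrt{8m/\pi}\}\ge p$. \hfill$\square$

\end{document}
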